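# A SHORT CONVERGENCE PROOF FOR ALTERNATED INERTIAL SUBGRADIENT EXTRAGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak convergence theorem of Zhou, Tan and Cho for the alternated inertial subgradient extragradient method. The assumptions are theirs: the variational inequality has a solution, the mapping is pseudomonotone and Lipschitz continuous on a real Hilbert space, its norm is sequentially weakly lower semicontinuous on the feasible set, and the inertial parameters lie in $[0,\alpha]$ with $\alpha<(1-\mu)/2$, where $\mu$ is the stepsize parameter. The proof treats the extrapolated points as a relaxed iteration and identifies their weak cluster points by a projection onto a half-space. It also yields the three companion theorems on line search and relaxation.

2020 *Mathematics Subject Classification.* 47H05, 47J20, 47J25.

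*Key words and phrases.* Pseudomonotone mapping, alternated inertia, relaxation, subgradient extragradient method, Fejér monotonicity.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $A:\mathcal H\to\mathcal H$ is a mapping. The associated variational inequality asks for a point of the set
$$S=VI(C,A):=\{p\in C\mid \langle Ap,x-p\rangle\ge0\ \text{ for all }x\in C\}.$$
The extragradient method of Korpelevich [8] and Antipin [2] projects onto $C$ twice per iteration. Censor, Gibali and Reich [4] replaced the second projection by one onto a half-space, which gives the subgradient extragradient method. Vuong [15] proved weak convergence of the extragradient method for pseudomonotone, Lipschitz and sequentially weakly continuous mappings. Adaptive stepsizes and line searches, which need no Lipschitz constant as input, were studied in [7, 9, 14].

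Inertial extrapolation, as in Alvarez and Attouch [1], generally destroys Fejér monotonicity. Mu and Peng [11] recovered it for the even iterates by extrapolating only at every other step, and Shehu and Iyiola [13] applied this idea to variational inequalities. Zhou, Tan and Cho [17] combined it with the subgradient extragradient method. Their main result, [17, Theorem 3.9], is Theorem 3.7 below. Its proof quotes a stepsize lemma, a descent inequality, and the lemmas of Minty and Opial. It then derives a two-step estimate for the even iterates, identifies their cluster points through an auxiliary null sequence and a selection of indices, and finally returns to the odd iterates.

We shorten this argument in two ways. First, we follow the extrapolated points $w_n$ instead of the iterates $x_n$. Each $w_{n+1}$ is obtained from $w_n$ by a single relaxed step, so one inequality makes the whole sequence $\{w_n\}$ Fejér monotone from some index on. No two-step estimate is needed. The equivalence between alternated inertia and alternated relaxation was pointed out by Iutzeler and Hendrickx [6, Section 3.3]. Their convergence result concerns a fixed averaged operator, whereas the step used here varies with $n$ and need not be nonexpansive.

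Second, we identify cluster points by projecting the test point onto a half-space on which pseudomonotonicity applies. The idea of moving the test point comes from Vuong [15]; see also [3]. Liu and Yang [9] made the displacement explicit, still with an auxiliary null sequence and a case distinction; see also [16, proof of Theorem 4.1]. Taking the exact projection removes the null sequence, the selection of indices and that case distinction.

The complete proof of the main theorem consists of Lemmas 2.2 and 3.4–3.6 and the few lines after Theorem 3.7. It uses only elementary Hilbert space facts, and the results quoted in [17] are proved along the way. Section 3.2 and Section 4 obtain the other three theorems of [17] from the same lemmas.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $s_+=\max\{s,0\}$. Weak cluster points are always sequential. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies
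$$\langle z-P_Kz,\,P_Kz-x\rangle\ge0,\qquad z\in\mathcal H,\ x\in K.\tag{2.1}$$
For $a,b\in\mathcal H$ and $\rho\in\mathbb R$, expanding the squares gives
$$\|a+\rho(b-a)\|^2=(1-\rho)\|a\|^2+\rho\|b\|^2+\rho(\rho-1)\|b-a\|^2.\tag{2.2}$$

**Definition 2.1.** The mapping $A$ is *pseudomonotone* if, for all $y,z\in\mathcal H$, the inequality $\langle Ay,z-y\rangle\ge0$ implies $\langle Az,z-y\rangle\ge0$.

**Lemma 2.2** (Opial [12]). *Let $S\neq\emptyset$. If $\|w_n-p\|$ converges for each $p\in S$, and all weak cluster points of $\{w_n\}$ lie in $S$, then $\{w_n\}$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $q,q'$ coincide. Since $\|w_n-q'\|^2-\|w_n-q\|^2$ converges, so does $\langle w_n,q-q'\rangle$. Its limit equals both $\langle q,q-q'\rangle$ and $\langle q',q-q'\rangle$, whence $q=q'$. □

## 3. The methods and their weak convergence

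We keep the conditions of [17] and their labels.

- **(A1)** $C$ is a nonempty closed convex subset of $\mathcal H$, and $S\ne\emptyset$.
- **(A2)** $A$ is pseudomonotone and $L$-Lipschitz continuous on $\mathcal H$ for some $L>0$.
- **(A2†)** $A$ is pseudomonotone on $\mathcal H$ and uniformly continuous on bounded sets.
- **(A3)** If $y_n\in C$ and $y_n\rightharpoonup q$, then $\|Aq\|\le\liminf_{n\to\infty}\|Ay_n\|$.

Given $x_0,x_1\in\mathcal H$, inertial parameters $\alpha_n\in[0,\alpha]$ and stepsizes $\lambda_n>0$, every algorithm below computes, for $n\ge1$,
$$w_n=\begin{cases}x_n,&n\text{ even},\\ x_n+\alpha_n(x_n-x_{n-1}),&n\text{ odd},\end{cases}\tag{3.1}$$
and
$$\begin{cases}y_n=P_C(w_n-\lambda_nAw_n),\\ T_n=\{x\in\mathcal H\mid\langle w_n-\lambda_nAw_n-y_n,\,x-y_n\rangle\le0\},\\ u_n=P_{T_n}(w_n-\lambda_nAy_n).\end{cases}\tag{3.2}$$
By (2.1), $C\subset T_n$. We abbreviate
$$D_n=\|w_n-y_n\|^2+\|u_n-y_n\|^2,\qquad e_n=\frac{w_n-y_n}{\lambda_n}-(Aw_n-Ay_n),$$
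and note that $\|u_n-w_n\|^2\le2D_n$.

**Algorithm 3.1.** Fix $\mu\in(0,1)$, $0\le\alpha<\frac{1-\mu}2$, $\lambda_1>0$, and numbers $\xi_n\ge0$ with $\sum_n\xi_n<\infty$.

**Step 1.** Compute $w_n,y_n,u_n$ by (3.1) and (3.2), and put $x_{n+1}=u_n$.

**Step 2.** With $g_n=2\langle Aw_n-Ay_n,u_n-y_n\rangle$, put
$$\lambda_{n+1}=\begin{cases}\min\{\mu D_n/g_n,\ \lambda_n+\xi_n\},&g_n>0,\\ \lambda_n+\xi_n,&g_n\le0.\end{cases}$$

**Algorithm 3.2.** Fix $l,\mu\in(0,1)$, $0\le\alpha<\frac{1-\mu}2$ and $\gamma>0$.

**Step 1.** Compute $w_n$ by (3.1). Take for $\lambda_n$ the largest of the numbers $\gamma,\gamma l,\gamma l^2,\dots$ for which $y_n=P_C(w_n-\lambda_nAw_n)$ satisfies
$$\lambda_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|.$$

**Step 2.** Compute $u_n$ by (3.2), and put $x_{n+1}=u_n$.

**Remark 3.3.** In [17] the iteration stops when $w_n=y_n$ or $Ay_n=0$. In either case $y_n\in S$. Our proofs do not use this test, so we omit it. We allow any $\alpha_n\in[0,\alpha]$, including the constant choice $\alpha_n\equiv\alpha$.

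### 3.1. Convergence of Algorithm 3.1

The first lemma is the stepsize argument of Liu and Yang [9].

**Lemma 3.4.** *Under (A2), the stepsizes of Algorithm 3.1 have a positive limit. For each $\nu>\mu$ and all large $n$,*
$$2\lambda_n\langle Aw_n-Ay_n,u_n-y_n\rangle\le\nu D_n.\tag{3.3}$$

*Proof.* Since $g_n\le2L\|w_n-y_n\|\|u_n-y_n\|\le LD_n$, we have
$$\min\{\mu/L,\lambda_n\}\le\lambda_{n+1}\le\lambda_n+\xi_n.$$
Thus $\lambda_n\ge\min\{\mu/L,\lambda_1\}$, and $\lambda_n+\sum_{k\ge n}\xi_k$ is nonincreasing. Hence $\lambda_n$ has a positive limit. In both branches of the update, $\lambda_ng_n\le\mu(\lambda_n/\lambda_{n+1})D_n$, and $\lambda_n/\lambda_{n+1}\to1$. □

The next two lemmas use only (3.2), regardless of how $w_n$ and $\lambda_n$ were chosen. For $\rho=1$, the first is the usual descent inequality; compare [4, 14].

**Lemma 3.5.** *Let $A$ be pseudomonotone, and let (3.3) hold for some $n$ and $\nu$. Then, for all $p\in S$ and $\rho\ge0$,*
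$$\|w_n+\rho(u_n-w_n)-p\|^2\le\|w_n-p\|^2-\rho\bigl(1-\nu-2(\rho-1)_+\bigr)D_n.$$

*Proof.* Drop the index $n$. We have
$$\langle w-\lambda Ay-u,u-p\rangle\ge0,\qquad\langle w-\lambda Aw-y,y-u\rangle\ge0,\qquad\lambda\langle Ay,y-p\rangle\ge0.$$
The first inequality is (2.1) with $p\in T$, and the second says that $u\in T$. The third follows from $\langle Ap,y-p\rangle\ge0$ by pseudomonotonicity. Doubling their sum and using (3.3), we get
$$0\le2\langle w-u,u-p\rangle+2\langle w-y,y-u\rangle+\nu D=\|w-p\|^2-\|u-p\|^2-(1-\nu)D.$$
Now apply (2.2) with $a=w-p$ and $b=u-p$, and use $\|u-w\|^2\le2D$. □

**Lemma 3.6.** *Let $A$ be continuous and pseudomonotone, and let (A3) hold. If $w_n-y_n\to0$ and $e_n\to0$, then every weak cluster point $q$ of $\{w_n\}$ lies in $S$.*

*Proof.* Pass to a subsequence with $y_n\rightharpoonup q$. Then $q\in C$, because $C$ is weakly closed. If $Aq=0$, we are done. Otherwise (A3) gives $\liminf_n\|Ay_n\|>0$.

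Fix $x\in C$. For large $n$, let $z_n$ be the projection of $x$ onto the half-space $\{z\mid\langle Ay_n,z-y_n\rangle\ge0\}$. By (2.1), $\langle Ay_n,y_n-x\rangle\le\langle e_n,y_n-x\rangle$, so
$$\|z_n-x\|=\frac{\langle Ay_n,y_n-x\rangle_+}{\|Ay_n\|}\le\frac{\|e_n\|\,\|y_n-x\|}{\|Ay_n\|}\to0.$$
Pseudomonotonicity gives $\langle Az_n,z_n-y_n\rangle\ge0$. Since $Az_n\to Ax$ and $z_n-y_n\rightharpoonup x-q$, it follows that $\langle Ax,x-q\rangle\ge0$.

This holds for every $x\in C$. Following Minty [10], replace $x$ by $q+t(x-q)$ with $0<t\le1$, divide by $t$, and let $t\downarrow0$. The result is $\langle Aq,x-q\rangle\ge0$. □

**Theorem 3.7** ([17, Theorem 3.9]). *Under (A1), (A2) and (A3), the iterates $x_n$ of Algorithm 3.1 converge weakly to a point of $S$.*

*Proof.* Since $x_{n+1}=u_n$, formula (3.1) says that
$$w_{n+1}=w_n+\rho_n(u_n-w_n),\qquad\rho_n=\begin{cases}1+\alpha_{n+1},&n\text{ even},\\1,&n\text{ odd}.\end{cases}$$
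Choose $\nu\in(\mu,1-2\alpha)$ and put $c=1-\nu-2\alpha>0$. As $1\le\rho_n\le1+\alpha$, Lemmas 3.4 and 3.5 give
$$\|w_{n+1}-p\|^2\le\|w_n-p\|^2-cD_n\tag{3.4}$$
for all $p\in S$ and all large $n$. Hence $\|w_n-p\|$ converges and $D_n\to0$. In particular, $w_n-y_n\to0$ and
$$\|e_n\|\le(\lambda_n^{-1}+L)\|w_n-y_n\|\to0.$$
By Lemmas 3.6 and 2.2, $w_n\rightharpoonup q$ for some $q\in S$. Finally, $\|x_{n+1}-w_n\|^2\le2D_n\to0$, so $x_n\rightharpoonup q$. □

### 3.2. Convergence of Algorithm 3.2

Only the stepsize lemma has to be replaced. Related line-search arguments appear in [7].

**Lemma 3.8.** *Under (A2†), the line search of Algorithm 3.2 has the following properties.*

(I) *It terminates, and (3.3) holds for every $n$ and every $\nu\ge\mu$.*

(II) *Along any subsequence on which $w_n$ is bounded and $w_n-y_n\to0$, we have $e_n\to0$.*

*Proof.* For $w\in\mathcal H$ and $t>0$, write $y(t)=P_C(w-tAw)$ and $r(t)=\|w-y(t)\|$. We use the well-known comparison (compare [5])
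$$r(s)\le r(t)\le\frac ts\,r(s),\qquad0<s\le t.\tag{3.5}$$
To check it, put $a=w-y(s)$ and $b=w-y(t)$. By (2.1), $\langle a/s-Aw,b-a\rangle\ge0$ and $\langle b/t-Aw,a-b\rangle\ge0$. Adding gives $\langle ta-sb,a-b\rangle\le0$. The Cauchy–Schwarz inequality then yields $(t\|a\|-s\|b\|)(\|a\|-\|b\|)\le0$, which is (3.5).

(I) Suppose that every trial $t=\gamma l^m$ fails at $w=w_n$. The first failure forces $r(\gamma)>0$, and (3.5) gives
$$0<\mu\,\frac{r(\gamma)}\gamma\le\mu\,\frac{r(t)}t<\|Aw-Ay(t)\|.$$
As $m\to\infty$, we have $y(t)\to P_Cw$, so the right side stays bounded. Hence $r(t)\to0$, that is, $y(t)\to w$. The right side then tends to $0$, a contradiction. For the accepted step, the left side of (3.3) is at most $2\mu\|w_n-y_n\|\|u_n-y_n\|\le\mu D_n$.

(II) We have $\|e_n\|\le(1+\mu)\|w_n-y_n\|/\lambda_n$, which settles the indices with $\lambda_n=\gamma$. For the others, the trial point $v_n=P_C(w_n-l^{-1}\lambda_nAw_n)$ was rejected. By (3.5), $\|w_n-v_n\|\le l^{-1}\|w_n-y_n\|\to0$, and
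$$\frac{\|w_n-y_n\|}{\lambda_n}\le\frac{\|w_n-v_n\|}{\lambda_n}<\frac{\|Aw_n-Av_n\|}{l\mu}.$$
The last term tends to $0$ by uniform continuity on bounded sets. □

**Theorem 3.9** ([17, Theorem 3.13]). *Under (A1), (A2†) and (A3), the iterates $x_n$ of Algorithm 3.2 converge weakly to a point of $S$.*

*Proof.* With Lemma 3.8(I) in place of Lemma 3.4, we obtain (3.4) as before. Thus $\|w_n-p\|$ converges for each $p\in S$, the sequence $\{w_n\}$ is bounded, and $D_n\to0$. Lemma 3.8(II) gives $e_n\to0$. By Lemmas 3.6 and 2.2, $w_n\rightharpoonup q\in S$, and $x_{n+1}-w_n\to0$ gives $x_n\rightharpoonup q$. □

## 4. The methods with a relaxation step

In this section the restriction $\alpha<\frac{1-\mu}2$ is replaced by
$$0<\theta\le1,\qquad\alpha\ge0,\qquad\theta(1+\alpha)<\frac{3-\mu}2.\tag{4.1}$$
This includes the range $\alpha\in[0,1]$, $\theta\in(0,\frac13)$ of [17, Theorems 4.3 and 4.4].

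**Algorithm 4.1.** Under (4.1), run Algorithm 3.1 with the update $x_{n+1}=(1-\theta)x_n+\theta u_n$.

**Algorithm 4.2.** Under (4.1), run Algorithm 3.2 with the update $x_{n+1}=(1-\theta)x_n+\theta u_n$.

**Theorem 4.3.** *Let (A1), (A3) and (4.1) hold. Assume (A2) for Algorithm 4.1 and (A2†) for Algorithm 4.2. In either case, the iterates $x_n$ converge weakly to a point of $S$.*

*Proof.* Lemmas 3.4 and 3.8 remain valid, since their proofs do not involve the update of $x_n$. Put $\kappa=(\theta(1+\alpha)-1)_+$. By (4.1), we can choose $\nu\in(\mu,1-2\kappa)$. Let $c=1-\nu-2\kappa>0$, fix $p\in S$, and write $d(x)=\|x-p\|^2$. For large $n$, Lemma 3.5 gives
$$d\bigl(w_n+\rho(u_n-w_n)\bigr)\le d(w_n)-c\rho D_n,\qquad0\le\rho\le1+\kappa.\tag{4.2}$$

Let $n$ be large and even, so that $w_n=x_n$. The points $x_{n+1}$ and $w_{n+1}$ have the form appearing in (4.2), with $\rho=\theta$ and $\rho=\theta(1+\alpha_{n+1})$, respectively. Hence both $d(x_{n+1})$ and $d(w_{n+1})$ are at most $d(x_n)-c\theta D_n$. Also $d(u_{n+1})\le d(w_{n+1})$, by (4.2) at index $n+1$ with $\rho=1$. Since $d$ is convex,
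$$d(x_{n+2})\le(1-\theta)d(x_{n+1})+\theta d(u_{n+1})\le d(x_n)-c\theta D_n.$$
Therefore $\|w_{2k}-p\|$ converges and $D_{2k}\to0$. Moreover, $e_{2k}\to0$, by Lemma 3.4 and Lipschitz continuity, or by Lemma 3.8(II).

Lemmas 3.6 and 2.2, applied along the even indices, give $x_{2k}=w_{2k}\rightharpoonup q\in S$. Finally, $\|x_{2k+1}-x_{2k}\|^2\le2\theta^2D_{2k}\to0$, so $x_n\rightharpoonup q$. □

## 5. Further remarks

**Remark 5.1.** Under (A2), the proofs use only two facts about the stepsizes: $\inf_n\lambda_n>0$, and (3.3) holds eventually for each $\nu>\mu$. They therefore cover the other rules in [17, Section 5].

- If $\mu D_n/g_n$ is replaced by $\mu\|w_n-y_n\|/\|Aw_n-Ay_n\|$, with the first branch taken when $Aw_n\ne Ay_n$, then the bounds on $\lambda_{n+1}$ and $\lambda_ng_n$ in the proof of Lemma 3.4 still hold.
- The choice $\xi_n\equiv0$ is already allowed.
- A constant stepsize $\lambda\in(0,1/L)$ has both properties with $\mu=\lambda L$.

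**Remark 5.2.** Condition (A3) enters only in Lemma 3.6, where it keeps $\|Ay_n\|$ away from zero. If $A$ is monotone, then for $x\in C$,
$$\langle Ax,x-y_n\rangle\ge\langle Ay_n,x-y_n\rangle\ge\langle e_n,x-y_n\rangle\to0.$$
In that case neither the projection $z_n$ nor (A3) is needed.
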